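# How Often the Saddle Trajectory of the Method of Feedbacks Crosses the Constraints of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**—The saddle trajectory of the method of feedback functions may cross the constraints of a pair of dual linear programs. The mean number of crossings is estimated for programs with $N$ variables and constraints in total, random directions of the inequalities, and independent coefficients with bounded densities and finite means. For the feedback function $\tau(s-1/s)$, this mean is at most $N(N-1)/2$. It is $O(N\ln^2N)$ if the densities and mean absolute values are bounded by a fixed power of $N$. Both orders are attained. The mean can be exponential in $N$ for the function $\tau\ln s$, for every feedback function $\tau\Psi(s)$ that is not regularly varying of index one at infinity, and for some arbitrarily $C^1$-small perturbations of $\tau(s-1/s)$.

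**Keywords:** linear program, feedback functions, saddle trajectory, sign-invariant model, resultant, Jensen's formula

## 1. INTRODUCTION

We study the curve along which the method of feedback functions of Umnov and Umnov [1] solves the linear program

$$\text{maximize } \sigma^{\mathrm T}x\quad\text{subject to}\quad x\ge0,\quad f(x)=Ax-\beta\le0,\tag{1.1}$$

where $A$ is an $m\times n$ matrix and $x=(\xi_1,\dots,\xi_n)^{\mathrm T}$. Along this curve, a constraint may be alternately satisfied and violated. We ask how many times this happens on average and whether the answer depends on the feedback function. The two functions used as alternatives in [1] turn out to differ exponentially in this respect.

## 2. OUTLINE OF THE CROSSING PROBLEM FOR LINEAR PROGRAMS

The dual of (1.1) is

$$\text{minimize } \beta^{\mathrm T}\Lambda\quad\text{subject to}\quad \Lambda\ge0,\quad g(\Lambda)=A^{\mathrm T}\Lambda-\sigma\ge0.\tag{2.1}$$

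Put $N=m+n$, $z=(x,\Lambda)$, and

$$M=\begin{pmatrix}0&A^{\mathrm T}\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-\sigma\\ \beta\end{pmatrix},\qquad w(z)=q+Mz=\begin{pmatrix}g(\Lambda)\\-f(x)\end{pmatrix}.$$

Following [1], we use feedback functions $Q(\tau,s)=\tau\Psi(s)$, where $\Psi:(0,+\infty)\to\mathbb R$ is a continuously differentiable bijection with $\Psi'>0$. We also call $\Psi$ itself a feedback function and denote its inverse by $\Phi$. For every $\tau>0$, the system

$$w_k(z)=-\tau\Psi(z_k)\quad\forall k=[1,N]\tag{2.2}$$

has a unique solution, even if the programs are inconsistent [1, Theorem 3.2]. These solutions form the *saddle trajectory* $\bar z(\tau)$. The computations in [1] use $\Psi(s)=\ln s$ and, up to a factor that only rescales $\tau$,

$$\Psi_0(s)=s-1/s.$$

The second choice amounts to adding quadratic and logarithmic terms to the Lagrangian function. Symmetric regularization with barriers is applied to improper programs in [2].

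A *crossing* is a pair $(k,\tau)$ with $\tau>0$ and $w_k(\bar z(\tau))=0$. The number of crossings is denoted by $\nu$.

**Example 1.** Take the example from [1] in which $A$ has the rows $(1,2)$ and $(2,1)$, $\beta=(6,6)$, $\sigma=(2,3)$, and $\Psi=\ln$. As $\tau\to+\infty$, the trajectory tends to $(1,1,1,1)$, where $f_1=-3$ and $g_1=1$. At $\tau=0.1$, Table 1 in [1] gives $\bar\lambda_1\approx1.307$ and $\bar\xi_1\approx1.914$, so that $f_1>0>g_1$ by (2.2). Both constraints have therefore been crossed.

We average $\nu$ in the sign-invariant model. The data $(M,q)$ are replaced by $(SMS,Sq)$, where $S=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_N)$ and the signs $\varepsilon_k=\pm1$ are equiprobable and independent of each other and of the data. This is the same as choosing the direction of every inequality in (1.1) at random. After the substitution $z\mapsto Sz$, system (2.2) becomes

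$$z_k=\varepsilon_k\Phi(\varepsilon_ku_k),\qquad \tau u_k=-w_k(z)\quad\forall k=[1,N],\tag{2.3}$$

and the crossings are the zeros of the functions $u_k$.

For $H\ge1$, we call the data *$H$-regular* if the entries of $A$, $\beta$, and $\sigma$ are independent and each has a density and a mean absolute value not exceeding $H$. Examples are standard Gaussian data ($H=1$) and arbitrary data with small independent uniform noise. Let $W_\Psi(N,H)$ be the supremum of $\mathsf E\nu$ over all $H$-regular data with $m+n=N$, and let $W_\Psi(N)=\sup_HW_\Psi(N,H)$. Our results are collected in Table 1.

**Table 1.** The mean number of crossings for large $N$. The constants $c>0$ depend only on $\Psi$.

| Feedback function | $W_\Psi(N,N^k)$ for fixed $k\ge12$ | $W_\Psi(N)$ | Theorems |
|---|---|---|---|
| $s-1/s$ | $\Theta(N\ln^2N)$ | $\Theta(N^2)$ | 3.3, 3.4 |
| $\ln s$ | $\ge N^{ck}$ | $\ge2^{cN}$ | 3.6 |
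| any $\Psi$ not regularly varying of index one | | $\ge2^{cN}$ | 3.6 |
| a suitable $C^1$-small change of any $\Psi$ | | $\ge2^{cN}$ | 3.7 |

The closest earlier results concern other paths. Haimovich [3] and Adler [4] showed that a nonempty parametric simplex path has a linear mean number of pivots in the sign-invariant model, but such a path needs a starting basis. For methods that require no starting basis, Adler and Megiddo [5], Todd [6], and Adler, Karp, and Shamir [7] obtained the bound $O(\min(m,n)^2)$. It is sharp for the lexicographic self-dual method [5].

The saddle trajectory also requires no preliminary phase, and its set of violated constraints plays the role of a basis. For $m\asymp n$ and polynomially bounded $H$, our bound for $\Psi_0$ is smaller than the quadratic one by a factor of order $N/\ln^2N$. As in [5–7], the average includes unsolvable programs. We treat $\nu$ as a geometric characteristic and make no claim about running time.

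The idea of joining the paths for all sign patterns into one algebraic curve comes from the work of Dedieu, Malajovich, and Shub on the central path [8]. A degree count of their kind gives our quadratic bound. To go below it, we estimate all complex branches of the curve and apply Jensen's formula, as Littlewood and Offord did for random polynomials [9].

The exponential bounds use repeated folding at separated scales, a device familiar from [10, 11]. The difficulty is to make the folding survive random signs. Two opposite copies of a constraint respond to an input $u$ by $\Phi(u)-\Phi(-u)$. This equals $2\sinh u$ for the logarithm, but it is exactly $u$ for $\Psi_0$.

## 3. PROOF OF THE BOUNDS ON THE MEAN NUMBER OF CROSSINGS

Below, $|\cdot|$ is the Euclidean norm, $M_B$ is the principal submatrix of $M$ on an index set $B$, and $\ln^{\pm}s=\max(0,\pm\ln s)$. The letters $c$ and $C$ denote positive constants depending at most on $\Psi$.

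The expression $s-1/s$ is odd. Hence, for $\Psi=\Psi_0$, the signs in (2.3) only select the orthant in which one polynomial system is solved. We write this system in an arbitrary dimension $d$, with a real vector $q$ and a real skew-symmetric matrix $M$:

$$y_j(q+My+\tau y)_j=\tau\quad\forall j=[1,d].\tag{3.1}$$

Put $\Delta(\tau)=\prod_{B\subseteq[1,d]}\det(M_B+\tau I)$. This polynomial has degree $d\,2^{d-1}$, and its roots lie on the imaginary axis.

**Theorem 3.1.** *If $\operatorname{Re}\tau\ne0$, then system (3.1) has $2^d$ complex solutions, counted with multiplicity, and each satisfies*

$$|y|\le\frac{|q|/|\tau|+\sqrt d}{|\cos\arg\tau|}.\tag{3.2}$$

*If $\ell$ is an affine function and $P(\tau)=\prod\ell(y)$ is the product over these solutions, then $\Delta P$ is a polynomial. For $\tau>0$, the solutions form $2^d$ smooth real branches, one in each open orthant.*

**Proof.** 1. We use Poisson's formula [12, Chapter 3, §3]. If the leading forms of $d$ quadratic polynomials in $d$ variables have resultant $R\neq0$, then the polynomials have $2^d$ common zeros, counted with multiplicity. Moreover, $R\prod\ell(y)$ is, up to sign, the resultant of these polynomials and $\ell$, and so it is a polynomial in their coefficients.

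The leading forms in (3.1) are $y_j(My+\tau y)_j$. The resultant is multiplicative in each argument and equals the determinant for linear forms. Therefore, $R=\pm\Delta(\tau)$.

2. Multiply the $j$th equation by $\overline{y_j}/y_j$, sum over $j$, and take the real part. Since $M$ is real and skew-symmetric, we get $|\operatorname{Re}\tau|\,|y|^2\le|q||y|+d|\tau|$. This implies (3.2).

3. Let $\tau>0$ and fix an orthant. In it, (3.1) describes the zeros of the sum of the strongly monotone affine map $q+(M+\tau I)y$ and the subdifferential of the closed convex barrier $-\tau\sum\ln|y_j|$. This sum is maximal and strongly monotone, so it has exactly one zero. The zero is smooth in $\tau$ by the implicit function theorem. By item 1, there are no other solutions. ∎

Each branch is close to the solution of a complementarity problem.

**Theorem 3.2.** *Let $\tau>0$, and let $y$ solve (3.1) in the orthant $Sy>0$. For any real vector $q'$ and real skew-symmetric matrix $M'$, the problem*

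$$v'=q'+(M'+\tau I)y',\qquad Sy'\ge0,\qquad Sv'\ge0,\qquad y'^{\mathrm T}v'=0\tag{3.3}$$

*has a unique solution. It satisfies $|y'|\le|q'|/\tau$ and*

$$|y-y'|\le\sqrt d+|q-q'+(M-M')y'|/\tau.\tag{3.4}$$

**Proof.** Existence and uniqueness follow as in item 3 above, with the indicator function of the orthant in place of the barrier. The first estimate follows from $y'^{\mathrm T}v'=0$.

The vector $v=q+(M+\tau I)y$ satisfies $Sv>0$ and $y^{\mathrm T}v=d\tau$. Hence,

$$d\tau\ge(y-y')^{\mathrm T}(v-v')=\tau|y-y'|^2+(y-y')^{\mathrm T}\big(q-q'+(M-M')y'\big),$$

which gives (3.4). ∎

We can now prove the upper bounds.

**Theorem 3.3.** *For all $N\ge2$ and $H\ge1$,*

$$W_{\Psi_0}(N,H)\le\min\{N(N-1)/2,\ CN\ln^2(NH)\}.$$

**Proof.** 1. We estimate the crossings of a single constraint, with index $k$. By the symmetry between (1.1) and (2.1), we may assume that it is a primal constraint. Write it as $\ell=b-a^{\mathrm T}x\ge0$, and fix $\varepsilon_k$.

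At a crossing, $z_k=\varepsilon_k$. The other $d=N-1$ coordinates then solve a *reduced* system (3.1), in which the row $(a^{\mathrm T},b)$ is deleted and $\sigma$ is replaced by $\tilde\sigma=\sigma-\varepsilon_ka$. The reduced system does not involve $b$.

Let $P$ be the product of the values of $\ell$ over its solutions. Almost surely, $P\not\equiv0$, because $P(1)$ is a monic polynomial in $b$. Denote by $Z(X)$ the number of zeros of $P$ in a set $X$, counted with multiplicity and divided by $2^d$.

If $\ell$ vanishes on $j$ branches at some $\tau>0$, then $P$ has a zero of order at least $j$ there. The branches correspond to the choices of the remaining signs. Thus, the number of crossings of our constraint, averaged over these signs, is at most $Z((0,+\infty))$.

By (3.2), $P$ is bounded as $\tau\to+\infty$. Hence, $\deg(\Delta P)\le d\,2^{d-1}$ and $Z((0,+\infty))\le d/2$. Summing over the constraints proves the first bound.

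2. Put $\mathcal L=\ln(NH)$ and $U(\tau)=2^{-d}\ln|P(\tau)|$. Let $T$ be $N$ plus the sum of the absolute values of all entries of $A$, $\beta$, and $\sigma$. Then $\mathsf ET\le2N^2H$, so $\mathsf E\ln T\le C\mathcal L$. By (3.2),

$$U(\tau)\le\ln\frac{T^2(1+1/|\tau|)}{|\cos\arg\tau|}.\tag{3.5}$$

Let $X$ be a vector of at most $N$ distinct entries of the data, and let $v\ne0$ and $t$ be fixed. Conditioning on all entries except one with the largest $|v_j|$ gives the first of the following inequalities, and integration gives the second:

$$\mathsf P(|v^{\mathrm T}X-t|\le s)\le\frac{2\sqrt NHs}{|v|},\qquad \mathsf E\ln^-|v^{\mathrm T}X-t|\le\ln^-|v|+C\mathcal L.\tag{3.6}$$

Taking $X=b$ on each branch, we obtain

$$\mathsf EU(\tau)\ge-C\mathcal L\quad\forall\tau\in(0,+\infty].\tag{3.7}$$

The value $\tau=+\infty$ is allowed because, by (3.1) and (3.2), the branches tend to the points $(\pm1,\dots,\pm1)$.

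3. Put $R=N^3H$ and $r=1/R$. Cover $[r/e,eR]$ by $O(\mathcal L)$ intervals $[3\tau_0/4,5\tau_0/4]$ with $\tau_0\ge r/e$. The function $P$ is holomorphic in the disk $|\tau-\tau_0|\le\tau_0/2$, so Jensen's formula yields

$$Z([3\tau_0/4,5\tau_0/4])\ln2\le\max_{|\tau-\tau_0|=\tau_0/2}U(\tau)-U(\tau_0).$$

By (3.5) and (3.7), the mean of the right-hand side is at most $C\mathcal L$. Therefore, $\mathsf EZ([r/e,eR])\le C\mathcal L^2$.

4. The function $P$ has at most $N2^d$ poles, all of modulus at most $T$. Jensen's formula for $P(1/\tau)$ gives

$$Z([eR,+\infty))\le\frac1{2\pi}\int_0^{2\pi}U(Re^{i\theta})\,d\theta-U(+\infty)+N\ln^+\frac TR.$$

The mean of the last term is at most $N\,\mathsf ET/R\le2$. Since $\ln|\cos\theta|$ is integrable, $\mathsf EZ([eR,+\infty))\le C\mathcal L$.

5. To treat small $\tau$, we find the leading term of $P$ at zero. In this item and the next, $M$ and $q$ denote the reduced data.

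For $B\subseteq[1,d]$, let $y^B$ equal $-(M_B+\tau I)^{-1}q_B$ on $B$ and zero elsewhere. Put $v^B=q+(M+\tau I)y^B$. The components $y^B_j$ for $j\in B$ and $v_j^B$ for $j\notin B$ are nonzero linear forms in $q$. Almost surely, they are nonzero rational functions of $\tau$, so they have constant signs for small $\tau>0$.

Thus, for small $\tau$, each $y^B$ solves (3.3) with $(M',q')=(M,q)$ in exactly one orthant. Conversely, the solution in every orthant is one of the $y^B$. This gives a bijection between the sets $B$ and the branches. By (3.4), the branch corresponding to $B$ stays within $\sqrt d$ of $y^B$.

Let $B$ consist of a set $I$ of rows and a set $J$ of columns. Put $G=A_{IJ}$, and let $\Pi$ be the orthogonal projector onto $\ker G$. The primal part of $y^B$ vanishes outside $J$, and

$$x_J=(G^{\mathrm T}G+\tau^2)^{-1}(G^{\mathrm T}\beta_I+\tau\tilde\sigma_J)=\Pi\tilde\sigma_J/\tau+O(1).$$

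There are two cases.

* If $|J|\le|I|$, then $\Pi=0$ almost surely. The primal part of the branch is bounded and semialgebraic, so it has a limit, which does not depend on $b$. Hence, $\ell$ tends to a limit $\kappa_B$, and $\mathsf E\ln^-|\kappa_B|\le C\mathcal L$ by (3.6).
* If $|J|>|I|$, then $\tau\ell\to\kappa_B=-(\Pi a_J)^{\mathrm T}(\sigma_J-\varepsilon_ka_J)$. For a unit vector $v\in\ker G$ determined by $G$, we have $|\Pi a_J|\ge|v^{\mathrm T}a_J|$. Applying (3.6) first to $\sigma_J$ and then to $a_J$, we again obtain $\mathsf E\ln^-|\kappa_B|\le C\mathcal L$.

Consequently, $\tau^pP(\tau)\to\kappa=\prod_B\kappa_B\ne0$ almost surely for some integer $p\ge0$, and $2^{-d}\,\mathsf E\ln^-|\kappa|\le C\mathcal L$.

6. The nonzero roots of $\det(M_B+\tau I)$ have modulus at least $s_B$, the smallest of the $\min(|I|,|J|)$ singular values of $G$. We put $s_B=+\infty$ if $G$ is empty.

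Transposing $G$ if necessary, assume that it has no more columns than rows. If $s_B\le t$, then some column lies within $\sqrt Nt$ of the span of the others. Apply (3.6) to that column and a unit normal to this span. A union bound gives $\mathsf P(s_B\le t)\le2N^2Ht$. Therefore,

$$\mathsf E\ln^+(r/s_B)=\int_0^r\mathsf P(s_B\le t)\,\frac{dt}t\le\frac2N.$$

Now apply Jensen's formula to $\tau^pP(\tau)$ in the disk $|\tau|\le r$. Since $p\ln r\le0$, it gives

$$Z((0,r/e])\le\frac1{2\pi}\int_0^{2\pi}U(re^{i\theta})\,d\theta+2^{-d}\ln^-|\kappa|+2^{-d}N\sum_B\ln^+\frac r{s_B}.$$

The mean of the right-hand side is at most $C\mathcal L$. Adding the estimates of items 3 and 4 and summing over the constraints completes the proof. ∎

Neither order of growth can be lowered.

**Theorem 3.4.** *For all sufficiently large $N$,*

$$W_{\Psi_0}(N,N^{12})\ge cN\ln^2N\qquad\text{and}\qquad W_{\Psi_0}(N)\ge cN^2.$$

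**Proof.** 1. Let $n=\lfloor N/3\rfloor$, $\Omega\ge N$, $\delta=\Omega^{-6}$, $s_j\in[1/\Omega,\Omega]$, and $|\gamma_j|\le1$. Consider the program with $\sigma=0$, the $n$ constraints $s_j\xi_j\le\Omega s_j$, and $N-2n$ copies of the *test* constraint $\delta\sum_j\gamma_j\xi_j\le0$. Add independent noise, uniform on $[-\delta^2,\delta^2]$, to all entries. The resulting data are $\Omega^{12}$-regular.

Let $(M',q')$ be the data without noise and with the test rows set to zero. Problem (3.3) then splits into two-dimensional problems, and its test coordinates vanish. Direct substitution gives the following solutions:

* $\xi_j=\lambda_j=0$ if the $j$th row has sign $+$;
* $\xi_j=0$ and $\lambda_j=-\Omega s_j/\tau$ if the $j$th row and column both have sign $-$;
* $\xi_j=\Omega s_j^2/(s_j^2+\tau^2)$ and $\lambda_j=-\tau\xi_j/s_j$ otherwise.

Let $\theta_j$ be the indicator of the last case. The $\theta_j$ are independent and have mean $1/4$.

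For $\tau\ge1/\Omega$, the last term in (3.4) is at most $2\delta N\Omega(1+\sqrt N\Omega^3)\le1$. Hence, on the solution of (2.3), every test residual satisfies

$$f_i=\delta\big(\Omega Y(\tau)+O(N)\big),\qquad Y(\tau)=\sum_{j=1}^n\frac{\theta_j\gamma_js_j^2}{s_j^2+\tau^2},\tag{3.8}$$

with an absolute constant in $O(N)$.

2. Put $\Omega=N$ and $L=\ln N$. Choose $\omega\in[L/8,L/7]$ with $\sin\omega L=0$. Let $s_j=e^{t_j}$ and $\gamma_j=\cos\omega t_j$, where the $t_j$ are, for the moment, independent and uniform on $[-L,L]$.

The derivative of $(1+e^{-2t})^{-1}$ has the Fourier transform $\pi\omega/(2\sinh(\pi\omega/2))$. Integration by parts therefore gives, for $|t|\le L/2$,

$$\mathsf EY(e^t)=\frac n{8L}\int_{-L}^L\frac{\cos\omega t'}{1+e^{-2(t'-t)}}\,dt'=\frac n{8L}\left(-\frac{\pi\sin\omega t}{2\sinh(\pi\omega/2)}+O(N^{-1})\right).$$

There are $\Theta(L^2)$ points of $[-L/2,L/2]$ at which $\sin\omega t=\pm1$. Since $\pi\omega/2<L/4$, the means at these points alternate in sign and have modulus at least $cN^{3/4}/L$. The variances are at most $N$.

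By Chebyshev's inequality, with probability $1-O(L^4N^{-1/2})$, all these values of $Y$ differ from their means by less than half the modulus. By (3.8), each of the at least $N/3$ test constraints is then crossed at least $cL^2$ times. Fixing values of the $t_j$ for which the conditional mean of $\nu$ is at least its overall mean proves the first bound.

3. Put $\Omega=10^N$, $s_j=9^{-j}$, and $\gamma_j=(-1)^j9^{j-n}$. If $\theta_j=1$, then

$$(-1)^jY(s_j)\ge9^{j-n}\left(\tfrac12-\tfrac18-\tfrac18\right).$$

By (3.8), every test constraint is crossed in $(s_{j+1},s_j)$ whenever $\theta_j=\theta_{j+1}=1$. Thus, $\mathsf E\nu\ge(N-2n)(n-1)/16$. ∎

We now turn to arbitrary feedback functions. Our programs will be assembled from the following elements.

**Definition.** A *fold* of size $L$ and degree $l$ consists of:

* $2L$ indices, half labelled $\chi_i=1$ and half labelled $\chi_i=-1$;
* real numbers $a,\gamma,\delta$ and positive numbers $h,r,\Gamma$;
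* points $-1=t_0<\dots<t_l=1$;
* a set of *good* patterns of the signs $\varepsilon_i$.

Its affine functions are $V=\gamma\sum_iz_i+\delta$ and $D=h\sum_i\chi_iz_i$. For good signs and all points

$$z_i=\varepsilon_i\Phi(\varepsilon_iu_i),\qquad u_i=a+\chi_ihv+e_i,\qquad|v|\le1,\quad|e_i|\le r,\tag{3.9}$$

we require that

$$(-1)^jV>1\ \text{ if } v=t_j,\qquad\qquad|D|\le\Gamma\ \text{ if }|V|\le1.\tag{3.10}$$

Thus, the output $V$ sweeps $[-1,1]$ at least $l$ times while the input $v$ does so once. The function $D$ will measure the reaction of a fold on the preceding one.

**Theorem 3.5.** *Suppose that $\Psi$ admits folds $s=[1,K]$ of size $L$ and degree $l$ such that the signs of each are good with probability at least $p$ and*

$$|\gamma_s|\Gamma_{s+1}\le r_s/4\quad\forall s=[1,K-1].\tag{3.11}$$

*Then $W_\Psi(N)\ge(pl)^K/2$ for all $N\ge2LK+2$.*

**Proof.** 1. Choose $\eta\in(0,1/2]$ with $\eta(|a_s|+h_s)\le r_s/8$ for all $s$. Choose $\kappa>0$ so that (3.11) also holds for $s=K$ with $\Gamma_{K+1}=\kappa\Phi(0)$.

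Define $\zeta$ and $\rho$ by $\zeta\pm\rho=\Phi((1\pm\eta/3)T_0)$, where $T_0\ge1$ is such that $\rho T_0\ge4\Gamma_1/\eta$. Such a $T_0$ exists. Otherwise, summing the increments of $\Phi$ along a geometric progression would show that $\Phi$ is bounded.

2. Add two indices, $0$ and $*$, and put $V_0=(z_0-\zeta)/\rho$ and $D_{K+1}=\kappa z_*$. Define the residuals by

$$-w_0=T_0-D_1/\rho,\qquad-w_*=\kappa V_K,$$

$$-w_i=a_s+\chi_ih_sV_{s-1}-\gamma_sD_{s+1}\quad\text{for } i\text{ in the } s\text{th fold}.$$

Add idle indices with $w_i=0$ to bring the total to $N$.

The quadratic terms of $z^{\mathrm T}w(z)$ cancel in pairs, so the linear part of $w$ is skew-symmetric. It couples only neighbors in the sequence consisting of $0$, the folds, and $*$. Declaring the members of this sequence alternately columns and rows, we obtain a pair (1.1), (2.1).

3. Let $\varepsilon_0=1$, and let the signs of all folds be good. This has probability at least $p^K/2$. In each fold, select one of the $l$ intervals $[t_{j-1},t_j]$. Consider the box of variables $(v,e,\tau)$ in which:

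* $v_s$ ranges over the interval selected in the $s$th fold;
* $|e_i|\le r_s$ in the $s$th fold, and $|e_i|\le1$ for idle indices;
* $|\tau-1|\le\eta$.

Define $z$ on this box by (3.9) in the folds and by $z_0=\zeta+\rho v_1$. For the remaining indices, put $z_i=\varepsilon_i\Phi(\varepsilon_iu_i)$, with $u_*=0$ and $u_i=e_i$ for idle $i$.

Add independent uniform noise to all entries of the data, so that $w$ becomes $w-\omega(z)$. Make the noise so small that, on all the finitely many boxes just described,

$$\max_i|\omega_i|<\min\{r_1/8,\dots,r_K/8,\ \kappa,\ \eta/4\}.\tag{3.12}$$

The data are now $H$-regular for some $H$.

4. Let $\hat D_s$ be $D_s$ truncated to $[-\Gamma_s,\Gamma_s]$, and put $v_{K+1}=-\omega_*/\kappa$. Associate an equation with each variable of the box:

$$\begin{aligned}
v_s:&\quad V_s-v_{s+1}=0,\\
e_i\text{ in the } s\text{th fold}:&\quad\tau e_i+(\tau-1)(a_s+\chi_ih_sv_s)+\gamma_s\hat D_{s+1}-\omega_i=0,\\
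e_i\text{ idle}:&\quad\tau e_i-\omega_i=0,\\
\tau:&\quad\tau\Psi(z_0)-T_0+\hat D_1/\rho-\omega_0=0.
\end{aligned}$$

Each left-hand side has opposite signs on the two faces where its variable is extreme. For $v_s$, this follows from (3.10). For $e_i$, the term $\tau e_i$ dominates by (3.11), (3.12), and the choice of $\eta$. For $\tau=1\pm\eta$, we have $\pm(\tau\Psi(z_0)-T_0)\ge\eta T_0/2$, which exceeds the sum of the moduli of the other terms.

By the Poincaré–Miranda theorem, a continuous system with this sign property has a solution in the box. At this solution, $|V_s|\le1$, so the truncations are inactive by (3.10). Also, $V_{s-1}=v_s$ for all $s$. Hence, $z$ solves (2.3) for the perturbed data, and $u_*=0$ is a crossing.

By (3.10), each $v_s$ is interior to its interval. Therefore, the $l^K$ selections give different points $z$, and hence different values of $\tau$. ∎

Recall that $\Psi$ is *regularly varying of index one* if $\Psi(ts)/\Psi(s)\to t$ as $s\to+\infty$ for every $t>0$.

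**Theorem 3.6.** *If a feedback function $\Psi$ is not regularly varying of index one, then $W_\Psi(N)\ge2^{cN}$ for all sufficiently large $N$. For $\Psi=\ln$ and sufficiently large $N$, moreover,*

$$W_{\ln}(N,H)\ge H^c\qquad\text{whenever}\quad N^2\le H\le2^N.$$

**Proof.** 1. Regular variation of index one passes to the inverse function [13, Theorem 1.5.12], so $\Phi$ does not have this property either. Put $\varphi_T(t)=\Phi(Tt)/\Phi(T)$. By Helly's theorem, along some sequence $T\to+\infty$, these functions converge pointwise to a nondecreasing function $\varphi:\mathbb R\to[0,+\infty]$ with $\varphi(t)\ne t$ for some $t>0$. We have $\varphi(1)=1$ and $\varphi(t)=0$ for $t\le0$.

Put $\psi(t)=\varphi(t)-\varphi(-t)$. There are points $a-h<a<a+h$ at which $\psi$ is continuous as an extended real function, such that $\psi(a-h)$ and $\psi(a)$ are finite and

$$\psi(a-h)+\psi(a+h)\ne2\psi(a).$$

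Indeed, if $\varphi$ takes the value $+\infty$, choose $0<a-h<a<t^*<a+h$, where $t^*=\sup\{t:\varphi(t)<+\infty\}$. If $\varphi$ is finite and no such points exist, then $\psi$ is affine almost everywhere. Being monotone and odd with $\psi(1)=1$, it is then the identity, which is a contradiction.

Choose $\gamma\ne0$ and $\delta$ so that

$$2\gamma\psi(a)+\delta<-1,\qquad\gamma\big(\psi(a-h)+\psi(a+h)\big)+\delta>1.\tag{3.13}$$

2. We construct a fold of degree two with the points $-1,0,1$. In the roles of $a,h,r,\gamma,\delta$, take $aT$, $hT$, $rT$, $2\gamma/(L\Phi(T))$, and $\delta$. Put

$$y^\pm=\frac2{L\Phi(T)}\sum_{\chi_i=\pm1}z_i,\qquad\text{so that}\quad V=\gamma(y^++y^-)+\delta.$$

Each $z_i$ in (3.9) increases with $u_i$. Thus, if the half defining $y^\pm$ contains $\theta L/2$ plus signs, then $y^\pm$ lies between the values of

$$\theta\varphi_T(t)-(2-\theta)\varphi_T(-t)$$

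at $t=a\pm hv-r$ and $t=a\pm hv+r$.

Call the signs good if $|\theta-1|\le r$ in both halves. Fix a sufficiently small $r$. Then fix $L$ so large that the signs are good with probability at least $3/4$.

For all sufficiently large $T$ in our sequence, (3.13) gives the first condition in (3.10). In addition, $y^\pm\ge-C$, because $\psi$ is finite near $a-h$. If $|V|\le1$, then $y^++y^-$ is bounded, and hence so are both summands. The second condition in (3.10) therefore holds with $\Gamma=CT\Phi(T)$.

3. Choose $T_K,T_{K-1},\dots,T_1$ successively from the sequence so that $T_s\Phi(T_s)\ge CT_{s+1}\Phi(T_{s+1})$ with a large enough constant. Then (3.11) holds. Theorem 3.5 gives $W_\Psi(N)\ge(3/2)^K/2$ for $N\ge2LK+2$, which proves the first assertion.

4. For $\Phi(u)=e^u$, the limit in item 1 exists as $T\to+\infty$ without passing to a sequence. We may thus take $T_s=C(K+1-s)$. In the proof of Theorem 3.5, the numbers $\eta$ and $\kappa$ can then be chosen independently of $K$, and we can take $T_0=O(K)$ with $\rho\ge1$.

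All coefficients of the program, and all coordinates of $z$ on the boxes, have modulus at most $e^{CK}$. Hence, noise of amplitude $e^{-CK}/N$, with a larger $C$, ensures (3.12). It follows that

$$W_{\ln}(N,Ne^{CK})\ge(3/2)^K/2\qquad\text{for } N\ge2LK+2.$$

Taking $K=\lfloor c\ln H\rfloor$ with a small constant $c$ proves the second assertion. ∎

One might expect Theorem 3.3 to hold simply because $\Psi_0$ approximates the quadratic penalty at large scales. The last theorem shows that no condition on the behavior of $\Psi$ at zero and infinity can be sufficient.

**Theorem 3.7.** *Every feedback function, in particular $\Psi_0$, can be changed inside any prescribed open interval, and arbitrarily little in the $C^1$ norm, so that the resulting feedback function $\Psi$ satisfies*

$$W_\Psi(N)\ge\tfrac12(3/2)^{\lfloor N/2\rfloor-1}\quad\forall N\ge4.$$

**Proof.** It suffices to change the inverse function $\Phi$. By a $C^1$-small local change, first make it affine on a short interval.

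Take a small $h_1>0$, put $h_{s+1}=h_s^3$, and place disjoint intervals $[a_s-2h_s,a_s+2h_s]$, $s=1,2,\dots$, inside that interval. Let $\vartheta$ be a smooth function supported in $(-2,2)$ with $\vartheta(v)=\cos3\pi v$ for $|v|\le1$. Add to $\Phi$ the sum

$$\sum_{s\ge1}h_s^2\,\vartheta\big((u-a_s)/h_s\big).$$

This sum converges in $C^1$ and has norm $O(h_1)$, so $\Phi'$ remains positive.

Take folds of size one with the parameters $a_s$, $h_s$, $r_s=h_s^3$, and $\gamma_s=-h_s^{-2}$. Call the signs good if both are positive. The terms linear in $v$ cancel in the sum of the two coordinates. Hence, for a suitable $\delta_s$,

$$V_s=-2\cos3\pi v+O(h_s),\qquad D_s=O(h_s^2).$$

For small $h_1$, these are folds of degree six with $t_j=-1+j/3$. Condition (3.11) holds because $|\gamma_s|\Gamma_{s+1}=O(h_s^4)$. It remains to apply Theorem 3.5 with $p=1/4$, $l=6$, and $L=1$. ∎

The examples in Theorems 3.6 and 3.7 use specially chosen data, and we make no claim about the logarithmic feedback function on Gaussian data. We also leave open whether the functions $c_1s-c_2/s$ with $c_1,c_2>0$, which reduce to $\Psi_0$ by scaling, are the only ones with polynomially bounded $W_\Psi(N)$.

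We conclude by illustrating Theorems 3.1 and 3.3 in the case $m=n=1$. For the constraint $a\xi\le b$, the reduced system is $\tau\xi^2-\tilde\sigma\xi-\tau=0$. Its roots have sum $\tilde\sigma/\tau$ and product $-1$, so

$$P(\tau)=b^2-a^2-ab\tilde\sigma/\tau.$$

Each branch involves a square root, but this product is rational. Almost surely, the two directions of the sign constraint on $\xi$ together produce at most one crossing of the given constraint.
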